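# On the memory gradient method with trust region and unbounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Shen proved global convergence of a memory gradient method with trust region when at most $m$ gradients are stored and the weight parameter satisfies $s>m-1$. We show that both restrictions can be removed when the curvature parameters of the subproblems are bounded. For an objective function that is bounded below and has a uniformly continuous gradient, and for each of five standard line searches, the gradient norms tend to zero if the memory is bounded. If the memory is unbounded, their arithmetic means tend to zero, although the norms themselves need not. For Lipschitz gradients we determine the worst-case number of iterations needed to reach $\|\nabla f\|\le\varepsilon$. Let $n$ be the dimension and $N=L\Delta/\varepsilon^2$, where $L\ge1$ is a Lipschitz constant and $\Delta$ is the initial gap. With the other parameters fixed, this number is $\Theta(\min\{nN,m^{2/3}N,N^3\})$ for the Armijo, Goldstein and Wolfe rules, and $\min\{\Theta(nN),\Theta(mN),e^{\Theta(N)}\}$ for exact line searches. The lower bounds hold for $n\ge4$, $3\le m\le\infty$ and large $N$, and use zero curvature parameters.

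**Keywords:** unconstrained optimization, memory gradient method, global convergence, worst-case complexity

**AMS subject classification:** 90C30, 65K05, 90C60

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable. To solve the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

a line search method selects a descent direction $d_k$ and a step size $\alpha_k$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=1,2,\ldots. \tag{2}$$

We write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$.

The steepest descent method takes $d_k=-g_k$ and makes no use of earlier iterations. Memory gradient methods, which go back to Miele and Cantrell [9] and Cragg and Levy [7], add earlier steps or gradients to the direction. Globally convergent versions with a fixed number of stored vectors are given in [10, 12, 13]. For convex problems, stored gradients can also be used to build piecewise linear models [11].

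Complexity bounds for line search methods usually rest on the conditions

$$-g_k^Td_k\ge c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{3}$$

For Lipschitz gradients they give $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations [5], an order that is essentially attained by steepest descent [4]. Recent bounds for conjugate gradient and momentum methods enforce conditions of this type by restarts or safeguards [6, 8]. When (3) is not available, the classical tool is the argument of Zoutendijk [17] and Al-Baali [1] for the Fletcher–Reeves method, which gives $\liminf\|g_k\|=0$.

The work closest to ours is that of Shi and Shen [13]. In their method, $-d_k$ is a nonnegative combination of the last $m$ gradients. The current gradient has weight at most $s$, and each earlier gradient has weight at most one. The weights minimize a quadratic model with a curvature parameter $L_k\ge0$. Their main result [13, Theorem 4.1] states that

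$$\lim_{k\to\infty}\|g_k\|=0 \tag{4}$$

for the Armijo, Goldstein and strong Wolfe rules, provided that $f$ is bounded below, $g$ is uniformly continuous, $m$ is finite and $s>m-1$. For exact line searches they assume a Lipschitz gradient [13, Theorem 4.2]. The condition $s>m-1$ makes the weight available to the current gradient exceed that of all the others together. If $s$ is fixed and $m$ grows, the cosine of the angle between $d_k$ and $-g_k$ has only a lower bound of order $1/m$, even when all gradient norms are equal. The usual analysis then loses a factor $m^2$, and for unbounded memory it gives nothing.

In this paper we allow every $s>0$ and a memory that may grow without bound, provided that $\{L_k\}$ is bounded. The parameters admitted in [13] remain covered. Our results are the following.

1. If $f$ is bounded below and $g$ is uniformly continuous, then for exact and inexact line searches
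$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\|g_k\|=0. \tag{5}$$
If the memory is bounded, or if $\liminf L_k>0$, then (4) holds (Theorem 4.1). This contains both theorems of [13] quoted above. With unbounded memory and $L_k=0$, (4) can fail (Theorem 6.2).

2. Under the same assumptions we bound the number of iterations needed to reach $\|g_k\|\le\varepsilon$. For bounded $\{L_k\}$ there is a bound independent of the memory, and for inexact searches there is one that is also independent of the dimension (Theorem 5.1).

3. If $g$ has Lipschitz constant $L\ge1$ and $N=L(f_1-\inf f)/\varepsilon^2\ge1$, this number is at most
$$C\min\{nN,\ m^{2/3}N,\ N^3\}\quad\text{and}\quad C\min\{nN,\ mN,\ e^{CN}\}$$
for inexact and exact searches, respectively (Theorem 5.2). For $n\ge4$, $m\ge3$ and large $N$, runs with $L_k=0$ attain both bounds up to the values of the constants (Theorem 6.1). Thus, with long memory and in high dimension, exact line search is exponentially slower in the worst case than inexact line search.

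The main tool is an angle condition that holds on average. A direction can be long only if many stored gradients have positive inner products, and those inner products already contributed to the descent when the gradients were computed.

Section 2 recalls the line search rules and two auxiliary facts. Section 3 states the method and proves the averaged angle condition. Global convergence is proved in section 4 and the iteration bounds in section 5. Section 6 gives the worst-case examples, and section 7 concludes.

## 2. Preliminary

### 2.1. *Line search rules*

Fix $\bar\alpha>0$, $0<\mu_1<\frac12$ and $\mu_1<\mu_2<1$. The sufficient decrease condition is

$$f_k-f(x_k+\alpha d_k)\ge-\mu_1\alpha g_k^Td_k. \tag{6}$$

We consider the same five rules as [13].

(a) Exact minimization: $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$.

(b) Limited minimization: $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $0\le\alpha\le\bar\alpha$.

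(c) Armijo: $\alpha_k$ is the largest of $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\ldots$ that satisfies (6).

(d) Goldstein: $\alpha_k>0$ satisfies (6) and $f_k-f_{k+1}\le-\mu_2\alpha_kg_k^Td_k$.

(e) Strong Wolfe: $\alpha_k>0$ satisfies (6) and $|g_{k+1}^Td_k|\le\mu_2|g_k^Td_k|$.

We call (a) and (b) exact, and (c), (d) and (e) inexact. Whenever (a) is used, the minimum is assumed to be attained.

### 2.2. *Two auxiliary facts*

Write $t_+=\max(t,0)$. The first fact is a consequence of Welch's inequality [14].

**Lemma 2.1.** If the unit vectors $u_1,\ldots,u_l$ span a space of dimension at most $r$, then $\sum_{i,j}(u_i^Tu_j)_+\ge l^2/(2r)$.

*Proof.* Since $\sum_{i,j}u_i^Tu_j\ge0$, we have
$$2\sum_{i,j}(u_i^Tu_j)_+\ge\sum_{i,j}|u_i^Tu_j|\ge\sum_{i,j}(u_i^Tu_j)^2.$$
The last sum is the sum of the squared eigenvalues of the Gram matrix, which has trace $l$ and rank at most $r$. It is therefore at least $l^2/r$. □

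The second fact is the convex envelope construction used by Azagra, Le Gruyer and Mudarra [2] for the extension theorem of Wells [15].

**Lemma 2.2.** Let $\Lambda>0$, and let $G:R^n\to R$ be bounded below with $G-\Lambda\|\cdot\|^2$ concave. Then there is a function $f$ with $2\Lambda$-Lipschitz gradient such that $\inf G\le f\le G$ and, for every affine function $\phi$ and every $y\in R^n$,
$$G\ge\phi-\Lambda\|\cdot-y\|^2\quad\Longrightarrow\quad f\ge\phi-\Lambda\|\cdot-y\|^2.$$

*Proof.* Let $F=G+\Lambda\|\cdot\|^2$, let $\hat F$ be its convex envelope, and put $f=\hat F-\Lambda\|\cdot\|^2$. The stated inequalities hold because $\inf G+\Lambda\|\cdot\|^2$ is convex and $\phi-\Lambda\|\cdot-y\|^2+\Lambda\|\cdot\|^2$ is affine.

By hypothesis, $F(x+z)+F(x-z)\le2F(x)+4\Lambda\|z\|^2$. Translating the points of a convex combination by $\pm z$ shows that $\hat F$ satisfies the same inequality. Thus $f-\Lambda\|\cdot\|^2$ is concave and $f+\Lambda\|\cdot\|^2$ is convex, so $f$ has a $2\Lambda$-Lipschitz gradient. □

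## 3. Memory gradient method

The following is Algorithm (A) of [13] with a wider range of parameters.

**Algorithm (A).**

Step 0. Choose $x_1\in R^n$ and $s>0$. Set $m_1=1$ and $k=1$.

Step 1. Stop if $g_k=0$.

Step 2. Let $W_k=\{k-m_k+1,\ldots,k\}$ and
$$w_{kk}=s,\qquad w_{kj}=\frac{\|g_k\|^2}{\|g_k\|^2+|g_k^Tg_j|}\quad(j\in W_k,\ j<k),$$
$$P_k=\Big\{\sum_{j\in W_k}\beta_jg_j:\ 0\le\beta_j\le w_{kj},\ \sum_{j\in W_k}\beta_j\ge s\Big\}.$$
Choose $L_k\ge0$ and set $d_k=-p_k$, where $p_k$ is any solution of
$$\min_{p\in P_k}\ -g_k^Tp+\tfrac12L_k\|p\|^2. \tag{SP}$$

Step 3. Compute $\alpha_k$ by one of the rules (a)–(e), and $x_{k+1}$ by (2).

Step 4. Choose an integer $m_{k+1}$ with $1\le m_{k+1}\le m_k+1$, increase $k$ by one, and return to Step 1.

Step 4 allows sliding windows, adaptive restarts and the full memory $m_k=k$. We put $m=\sup_km_k\le\infty$ and $r=\min(m,n)$. Our standing assumption on the parameters is that, for some $\eta\in(0,s]$,

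$$\text{for every }k,\qquad \eta L_k\le1\quad\text{or}\quad \eta\le s-m_k+1. \tag{7}$$

If $\{L_k\}$ is bounded, (7) holds for every $s$ with an $\eta$ that does not depend on the memory. In the setting of [13], where $m_k=\min(k,m)$ and $s>m-1$, it holds for arbitrary $L_k$.

In sections 3–5, $C$ and $c$ denote positive constants that depend only on $s,\eta,\bar\alpha,\mu_1,\mu_2$. Their values may change from line to line. We use the notation

$$\gamma_k=\|g_k\|,\qquad u_k=\frac{g_k}{\gamma_k},\qquad \sigma_k=\frac{g_k^Tp_k}{\|p_k\|},\qquad \ell_k=\|x_{k+1}-x_k\|.$$

Thus $\sigma_k/\gamma_k$ is the cosine of the angle between $d_k$ and $-g_k$. We also put

$$q_k=\sum_{j\in W_k,\ g_j^Tg_k>0}w_{kj}g_j,\qquad A_k=g_k^Tq_k,\qquad R_k=\max_{p\in P_k}\|p\|. \tag{8}$$

The vector $q_k$ maximizes $g_k^Tp$ over $P_k$, so it solves (SP) when $L_k=0$. Clearly $s\gamma_k^2\le A_k\le\gamma_kR_k$. The inequality $xy/(x+y)\ge\frac12\min(x,y)$ gives

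$$A_k\ge\min(s,\tfrac12)\sum_{j\in W_k}h_{jk},\qquad h_{jk}:=\gamma_k\min(\gamma_j,\gamma_k)(u_j^Tu_k)_+. \tag{9}$$

The convergence proof in [13] uses only the feasibility of $p_k$. The next lemma also uses its optimality.

**Lemma 3.1.** For all $k$,
$$g_k^Tp_k\ge\eta\gamma_k^2,\qquad \sigma_k\ge\frac\eta s\cdot\frac{A_k}{R_k}. \tag{10}$$
If $L_k>0$, then also $\|p_k\|\le\max(s,1/L_k)\gamma_k$.

*Proof.* If $L_k=0$, then $g_k^Tp_k=A_k$ and (10) is immediate. Let $L_k>0$. Since $sg_k\in P_k$, the optimality condition for (SP) gives
$$(p_k-g_k/L_k)^T(p_k-sg_k)\le0.$$
Hence $p_k$ lies in the ball that has the segment $[g_k/L_k,sg_k]$ as a diameter. This proves the bound on $\|p_k\|$, and also
$$g_k^Tp_k\ge\min(s,1/L_k)\gamma_k^2.$$
As in [13, Lemma 4.1], feasibility gives
$$g_k^Tp_k\ge s\gamma_k^2-\sum_{j\in W_k,\,j<k}\beta_j(\gamma_k^2+|g_k^Tg_j|)\ge(s-m_k+1)\gamma_k^2.$$
The first inequality in (10) now follows from (7).

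If $L_k>1/s$, then $\|p_k\|\le s\gamma_k$, and so $\sigma_k\ge(\eta/s)\gamma_k\ge(\eta/s)A_k/R_k$.

If $L_k\le1/s$, then $s\gamma_k^2\le g_k^Tp_k\le A_k$. Hence there is $t\in[0,1]$ such that the point $p=(1-t)sg_k+tq_k\in P_k$ satisfies $g_k^Tp=g_k^Tp_k$. Optimality of $p_k$ and $A_k\le\gamma_kR_k$ give
$$\|p_k\|\le\|p\|\le(1-t)s\gamma_k+tR_k\le\frac{R_k}{A_k}\big((1-t)s\gamma_k^2+tA_k\big)=\frac{R_k}{A_k}\,g_k^Tp_k.$$
Thus $\sigma_k\ge A_k/R_k$. □

Fix $K$ such that $g_1,\ldots,g_K\ne0$. We divide $\{1,\ldots,K\}$ into consecutive blocks $I_1,I_2,\ldots$. A new block begins at the first index $k$ for which $W_k$ no longer contains the first element of the current block. Put $I_0=\emptyset$. The left endpoint of $W_k$ is nondecreasing in $k$, so

$$\{j\in I_\nu:j\le k\}\subseteq W_k\subseteq I_{\nu-1}\cup I_\nu\quad(k\in I_\nu),\qquad |I_\nu|\le\min(m,K). \tag{11}$$

Define $D_0=0$ and

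$$S_\nu(t)=\sum_{\substack{i,j\in I_\nu\\ \gamma_i,\gamma_j>t}}(u_i^Tu_j)_+,\qquad D_\nu=\int_0^\infty\sqrt{S_\nu(t)}\,dt,\qquad D=\sum_\nu D_\nu,\qquad \Gamma=\sum_{k=1}^K\gamma_k.$$

Finally, for an arbitrary $\varepsilon>0$, let $\psi(t)=\sqrt{t/\varepsilon}+\sqrt{\varepsilon/t}$.

**Lemma 3.2.** For every block $I_\nu$,

$$\Big\|\sum_{j\in I_\nu}\beta_jg_j\Big\|\le D_\nu\quad\text{whenever all }\beta_j\in[0,1], \tag{12}$$

$$R_k\le C(D_{\nu-1}+D_\nu),\qquad A_k\le C(D_{\nu-1}+D_\nu)\sigma_k\qquad(k\in I_\nu), \tag{13}$$

$$D_\nu^2\le C\sum_{k\in I_\nu}\psi(\gamma_k)A_k. \tag{14}$$

*Proof.* We have
$$\sum_{j\in I_\nu}\beta_jg_j=\int_0^\infty\sum_{j\in I_\nu,\,\gamma_j>t}\beta_ju_j\,dt,$$
and the squared norm of the integrand is at most $S_\nu(t)$. This proves (12). The first part of (13) follows from (11), (12) and $w_{kj}\le\max(1,s)$. The second part then follows from (10).

The function $t\psi(t)$ is increasing, and $\int_0^\infty dt/(t\psi(t))=\pi$. By the Cauchy–Schwarz inequality,

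$$\begin{aligned}
D_\nu^2&\le\pi\int_0^\infty t\psi(t)S_\nu(t)\,dt\\
&\le2\pi\sum_{k\in I_\nu}\ \sum_{j\in I_\nu,\,j\le k}(u_j^Tu_k)_+\int_0^{\min(\gamma_j,\gamma_k)}t\psi(t)\,dt\\
&\le2\pi\sum_{k\in I_\nu}\psi(\gamma_k)\sum_{j\in I_\nu,\,j\le k}h_{jk}.
\end{aligned}$$

Now (9) and (11) give (14). □

**Lemma 3.3** (averaged angle condition). For every $\varepsilon>0$,

$$\frac{\Gamma}{\sqrt{2r}}\le D\le C\sum_{k=1}^K\psi(\gamma_k)\sigma_k. \tag{15}$$

*Proof.* The gradients of one block span a space of dimension at most $r$. By Lemma 2.1, the number of $j\in I_\nu$ with $\gamma_j>t$ is at most $\sqrt{2rS_\nu(t)}$. Integrating in $t$ and summing over $\nu$ gives the first inequality.

Let $Y_\nu=\sum_{k\in I_\nu}\psi(\gamma_k)\sigma_k$. By (13) and (14), $D_\nu^2\le C(D_{\nu-1}+D_\nu)Y_\nu$. Therefore
$$D\le C\sum_\nu\sqrt{(D_{\nu-1}+D_\nu)Y_\nu}\le C\Big(2D\sum_\nu Y_\nu\Big)^{1/2},$$
which gives the second inequality. □

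## 4. Global convergence

Let $\Omega=\{x:f(x)\le f_1\}$. We keep the hypotheses of [13] and their labels.

(H1). $\Delta:=f_1-\inf f$ is finite.

(H2). $g$ is Lipschitz continuous on an open convex set $B\supseteq\Omega$. We let $L\ge1$ denote a Lipschitz constant.

(H3). $g$ is uniformly continuous on an open convex set $B\supseteq\Omega$.

Under (H3), fix a continuous, concave, strictly increasing function $\omega$ with $\omega(0)=0$, $\omega(t)\ge t$ and
$$\|g(x)-g(y)\|\le\omega(\|x-y\|),\qquad x,y\in B.$$
Such a function exists. Indeed, the least modulus of continuity $\omega_0$ of $g$ is subadditive because $B$ is convex, and one may take $\omega(t)=t+\inf_{v>0}(1+t/v)\omega_0(v)$.

Let $\rho=\omega^{-1}$. Then $\rho(t)\le t$ and $\rho(t)/t$ is nondecreasing. Under (H2) we take $\rho(t)=t/L$.

The next estimate is of the classical type due to Wolfe [16] and Zoutendijk [17].

**Lemma 4.1.** If (H3) holds, then each of the rules (a)–(e) gives
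$$f_k-f_{k+1}\ge c\,\sigma_k\,\rho\big((1-\mu_2)\sigma_k\big). \tag{16}$$

*Proof.* All iterates lie in $\Omega$. Let $\varphi(t)=f(x_k+td_k/\|d_k\|)$ and $t_0=\rho((1-\mu_2)\sigma_k)$. As long as $t<t_0$ and the ray stays in $B$,
$$\varphi'(t)\le-\sigma_k+\omega(t)<-\mu_2\sigma_k.$$
The ray cannot leave $B$ at a time $t\le t_0$, since its first exit point would belong to $\Omega\subseteq B$. Hence $\varphi(t)<f_k-\mu_2\sigma_kt$ for $0<t\le t_0$. Moreover, (10) gives $\|d_k\|\ge\eta\gamma_k\ge\eta t_0$.

It follows that $\ell_k\ge t_0$ under (d) and (e), and that $\ell_k\ge\min(\bar\alpha\eta,\frac12)t_0$ under (c). In these cases (6) gives (16). Under (a) and (b), we use $f_{k+1}\le\varphi(\min(\bar\alpha\eta,1)t_0)$. □

**Theorem 4.1.** Suppose that (H1), (H3) and (7) hold, and that Algorithm (A), with any of the rules (a)–(e), does not terminate. Then
$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\|g_k\|=0.$$
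If in addition $m<\infty$ or $\liminf_{k\to\infty}L_k>0$, then $\lim_{k\to\infty}\|g_k\|=0$.

*Proof.* By (H1) and (16), $\sigma_k\to0$. Apply (15) with $\varepsilon=1$. Since $\sigma_k\le\gamma_k$ and $r\le n$,
$$\Gamma\le C\sqrt n\sum_{k=1}^K\big(\sigma_k\sqrt{\gamma_k}+\sqrt{\sigma_k}\big)\le\frac\Gamma2+C\sum_{k=1}^K\big(n\sigma_k^2+\sqrt{n\sigma_k}\big).$$
The terms of the last sum tend to zero, so $\Gamma/K\to0$.

Let $m<\infty$. Then $\|p_k\|\le(s+m)\max_{j\le k}\gamma_j$, and (10) gives
$$\eta\gamma_k^2\le(s+m)\,\sigma_k\max_{j\le k}\gamma_j.$$
At every index with $\gamma_k=\max_{j\le k}\gamma_j$, this implies $\eta\gamma_k\le(s+m)\sigma_k$. Hence $\{\gamma_k\}$ is bounded, and the displayed inequality then shows that $\gamma_k\to0$.

If $\liminf L_k>0$, Lemma 3.1 shows that $\sigma_k/\gamma_k$ is bounded away from zero for large $k$. Again $\gamma_k\to0$. □

The computations in [13] take $L_k$ from the Barzilai–Borwein formula [3]. We use its positive part, since Step 2 requires $L_k\ge0$.

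**Corollary 4.1.** Suppose that (H1) and (H2) hold and that
$$L_k=\frac{\big((x_k-x_{k-1})^T(g_k-g_{k-1})\big)_+}{\|x_k-x_{k-1}\|^2},\qquad k\ge2.$$
Then Theorem 4.1 applies for every $s>0$ and every choice of the memory in Step 4.

*Proof.* By (H2), $L_k\le L$ for $k\ge2$, so (7) holds. □

**Remark 4.1.** Condition (7) cannot simply be omitted. Take $n=1$, $f(x)=\frac52x^2$, $x_1=1$, $s=\bar\alpha=\frac12$, $\mu_1=\frac14$, $m_k=k$, $L_k=2^{k+1}$ and rule (c). Then $x_2=-\frac14$. Whenever $k\ge2$ and $g_k=-\theta g_1$ with $0<\theta\le1$, the weights $\beta_k=\frac12$ and $\beta_1=\theta/2$ show that $0\in P_k$. Hence $p_k=g_k/L_k$ and $x_{k+1}=(1-5/(2L_k))x_k$. The iterates converge to a nonstationary point.

## 5. Convergence rate

Let $K(\varepsilon)$ be the supremum of all $K\ge0$ such that $\gamma_1,\ldots,\gamma_K>\varepsilon$. Define the nonincreasing function

$$N(t)=\frac{\Delta}{t\rho(t)},\qquad t>0.$$

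Under (H2), $N(t)=L\Delta/t^2$. In the next two lemmas we assume (H1), (H3), (7) and $\gamma_1,\ldots,\gamma_K>\varepsilon$.

**Lemma 5.1.** For every $\theta>0$,
$$D\le\theta\Gamma+C\theta\varepsilon N(c\theta\varepsilon). \tag{17}$$

*Proof.* Since $\gamma_k>\varepsilon$, (15) gives $D\le C_1\sum_{k\le K}\sigma_k\sqrt{\gamma_k/\varepsilon}$ for a constant $C_1$. Put $\theta'=\theta/C_1$. The indices with $\sigma_k\le\theta'\sqrt{\varepsilon\gamma_k}$ contribute at most $\theta\Gamma$.

For every other index we have $\sigma_k>\theta'\varepsilon$. Since $\rho(t)/t$ is nondecreasing,
$$\sigma_k\sqrt{\gamma_k/\varepsilon}\le\frac{\sigma_k^2}{\theta'\varepsilon}\le\frac{\sigma_k\,\rho((1-\mu_2)\sigma_k)}{\rho((1-\mu_2)\theta'\varepsilon)}.$$
By (16), these indices contribute at most $C\Delta/\rho(c\theta\varepsilon)$, where $c=(1-\mu_2)/C_1$. This proves (17). □

The inexact rules also give $f_k-f_{k+1}\ge\mu_1\sigma_k\ell_k$, which the exact rules do not guarantee. The next lemma uses this inequality to bound how often the gradient can move away from a stored value.

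**Lemma 5.2.** If only the rules (c), (d) and (e) are used, then
$$\Gamma\le2D+C\sqrt{\min(m,K)\,D\,\varepsilon N(\varepsilon/2)}. \tag{18}$$

*Proof.* If $\|g_k-g_j\|\le\gamma_j/2$, then $\gamma_k\ge\gamma_j/2$ and $u_j^Tu_k\ge\frac12$, so that $h_{jk}\ge\gamma_j^2/8$.

Call $j\in I_\nu$ *settled* if $\|g_k-g_j\|\le\gamma_j/2$ for all $k\in I_\nu$ with $k\ge j$. Let $z$ be the last index of $I_\nu$. By (12),
$$\sum_{j\in I_\nu\text{ settled}}\gamma_j\le2u_z^T\sum_{j\in I_\nu\text{ settled}}g_j\le2D_\nu.$$

Let $U_\nu$ be the set of the remaining indices of $I_\nu$. For $j\in U_\nu$, let $k'\in I_\nu$ be the first index after $j$ with $\|g_{k'}-g_j\|>\gamma_j/2$. Then
$$\sum_{k=j}^{k'-1}\ell_k\ge\|x_{k'}-x_j\|\ge\rho(\varepsilon/2),$$
and $h_{jk}\ge\gamma_j^2/8$ for $j\le k<k'$. Put $\Delta_\nu=\sum_{k\in I_\nu}(f_k-f_{k+1})$. By (9), (11), (13) and (6),

$$\rho(\varepsilon/2)\sum_{j\in U_\nu}\gamma_j^2\le8\sum_{k\in I_\nu}\ell_k\sum_{j\in I_\nu,\,j\le k}h_{jk}\le C\sum_{k\in I_\nu}A_k\ell_k\le C(D_{\nu-1}+D_\nu)\Delta_\nu.$$

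Since $|U_\nu|\le\min(m,K)$, two applications of the Cauchy–Schwarz inequality give

$$\sum_\nu\sum_{j\in U_\nu}\gamma_j\le C\sqrt{\frac{\min(m,K)}{\rho(\varepsilon/2)}}\sum_\nu\sqrt{(D_{\nu-1}+D_\nu)\Delta_\nu}\le C\sqrt{\frac{\min(m,K)D\Delta}{\rho(\varepsilon/2)}}.$$

Adding the contribution of the settled indices proves (18). □

**Theorem 5.1.** Suppose that (H1), (H3) and (7) hold. For each of the rules (a)–(e),
$$K(\varepsilon)\le C\,N\Big(\frac{c\varepsilon}{\sqrt{\min(m,n)}}\Big). \tag{19}$$
For the rules (c), (d) and (e) we also have
$$K(\varepsilon)\le C\big[N(c\theta\varepsilon)+\theta mN(\varepsilon/2)\big]\qquad(0<\theta\le1,\ m<\infty) \tag{20}$$
and, for all $m\le\infty$,
$$K(\varepsilon)\le C\,N\Big(\frac{c\varepsilon}{1+N(\varepsilon/2)}\Big). \tag{21}$$

*Proof.* Let $\gamma_1,\ldots,\gamma_K>\varepsilon$, so that $K\varepsilon\le\Gamma$. By (15), and (17) with $\theta=1/(2\sqrt{2r})$,
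$$\Gamma\le\sqrt{2r}\,D\le\frac\Gamma2+C\varepsilon N(c\varepsilon/\sqrt r).$$
This proves (19).

For the inexact rules and $0<\theta\le\frac18$, (18) and the arithmetic-geometric mean inequality give
$$\Gamma\le\frac D{2\theta}+C\theta\min(m,K)\,\varepsilon N(\varepsilon/2).$$
Insert (17) and move $\Gamma/2$ to the left. After replacing $\theta$ by $\theta/8$, we obtain
$$K\le C_2\big[N(c\theta\varepsilon)+\theta\min(m,K)N(\varepsilon/2)\big],\qquad 0<\theta\le1,$$
for a constant $C_2$. This implies (20). For $\theta=1/(1+2C_2N(\varepsilon/2))$, the second term contributes at most $K/2$, and (21) follows. □

**Theorem 5.2.** Suppose that (H1), (H2) and (7) hold, and let $N=L\Delta/\varepsilon^2\ge1$. For the rules (c), (d) and (e),
$$K(\varepsilon)\le C\min\{nN,\ m^{2/3}N,\ N^3\}. \tag{22}$$
For the rules (a) and (b),
$$K(\varepsilon)\le C\min\{nN,\ mN,\ e^{CN}\}. \tag{23}$$

*Proof.* By (19), $K(\varepsilon)\le C\min(m,n)N$ for all five rules. For the inexact rules, (20) with $\theta=m^{-1/3}$ gives $Cm^{2/3}N$, and (21) gives $CN^3$.

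It remains to prove the exponential bound, for which we adapt the Fletcher–Reeves argument of [1, 17]. Let $\gamma_1,\ldots,\gamma_K>\varepsilon$, and put
$$X_k=\frac{A_k}{s\varepsilon^2}\ge\frac{\gamma_k^2}{\varepsilon^2}>1,\qquad T_k=1+\sum_{i=1}^kX_i^{5/4},\qquad T_0=1.$$
Then $\psi(\gamma_i)\le2X_i^{1/4}$. Applying (13) and (14) to the first $k$ iterations gives $R_k^2\le C\varepsilon^2T_k$. Hence (10) gives
$$\sigma_k^2\ge c\varepsilon^2X_k^2/T_k.$$
For $x>0$ we have $\log(1+x)\le C\frac{x}{1+x}\max(1,x)^{3/5}$. With $x=X_k^{5/4}/T_{k-1}\le X_k^{5/4}$, this yields
$$\log\frac{T_k}{T_{k-1}}\le C\frac{X_k^2}{T_k}\le C\frac{\sigma_k^2}{\varepsilon^2}.$$
By (16), $\sum_k\sigma_k^2\le CL\Delta$. Therefore $\log K\le\log T_K\le CN$. □

## 6. Worst-case examples

As in [4], we first prescribe the gradients and then interpolate a function. Throughout this section,
$$m_k=\min(k,m),\qquad L_k=0,\qquad p_k=q_k,$$
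so (7) holds with $\eta=s$. By (8), a sequence of nonzero vectors $g_k$ determines $q_k$, $e_k=q_k/\|q_k\|$ and $\sigma_k=g_k^Te_k$. We fix orthonormal vectors $a_0,a_1$ and write $a_k=a_{k\bmod2}$.

**Lemma 6.1.** Let $g_k\ne0$, $\lambda_k>0$ and $C_0\ge1$ satisfy, for all $k$,

$$\begin{gathered}
\|e_k-a_k\|\le\tfrac1{100},\qquad \lambda_{k+1}\le2\lambda_k,\qquad \lambda_k\le\bar\alpha\|q_k\|,\\
\gamma_k\le C_0,\qquad \sigma_k+\|g_{k+1}-g_k\|\le C_0\lambda_k.
\end{gathered} \tag{24}$$

Let $1\le K\le\infty$, and assume one of the following:

(i) $|g_{k+1}^Te_k|\le\mu_2\sigma_k$ for all $k$, and $E:=\sum_{k<K}\sigma_k\lambda_k<\infty$;

(ii) $g_{k+1}^Te_k=0$ for all $k$, and $E:=\sum_{k<K}\sigma_k^2<\infty$.

Then there are a function $f$ and a run of Algorithm (A) whose first $K$ gradients are the given $g_k$, with $\Delta\le1+E$. The gradient of $f$ is Lipschitz on $R^n$ with a constant $L\ge1$ that depends only on $C_0$. The steps with $k<K$ satisfy all of (c), (d) and (e) in case (i), and both (a) and (b) in case (ii).

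*Proof.* In this proof $C$ depends only on $C_0$. Choose $\alpha_k\in\{\bar\alpha,\bar\alpha/2,\ldots\}$ such that $\ell_k=\alpha_k\|q_k\|\in[\lambda_k,2\lambda_k)$. Then $\ell_{k+1}\le4\ell_k$. Starting from $x_1=0$ and $f_1=0$, define for $k<K$

$$x_{k+1}=x_k-\ell_ke_k,\qquad f_{k+1}=\begin{cases}f_k-\mu_1\sigma_k\ell_k&\text{in case (i)},\\ f_k-\sigma_k^2&\text{in case (ii)}.\end{cases}$$

In both cases $f_k\ge-E$. Let $\phi_k(x)=f_k+g_k^T(x-x_k)$, and let $\tau_{jk}$ be the length of the polygonal path of iterates between $x_j$ and $x_k$. By (24),
$$|\phi_{i+1}(y)-\phi_i(y)|\le C\ell_i(\ell_i+\|y-x_{i+1}\|).$$
Summing along the path gives
$$\|g_k-g_j\|\le C\tau_{jk},\qquad |\phi_k(y)-\phi_j(y)|\le C\tau_{jk}(\tau_{jk}+\|y-x_j\|). \tag{25}$$

*Geometry of the search rays.* Say that $y$ is *attached* to $x_k$ if $\tau_{jk}\le10\|y-x_j\|$ for all $j$. Each $e_i$ has inner product at least $\frac12$ with $(a_0+a_1)/\sqrt2$. Hence every chord of the path is at least half as long as its arc. In particular, every point of an edge is attached to the nearer endpoint of that edge.

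The points $y=x_{k+1}-te_k$, $t\ge0$, are attached to $x_{k+1}$. For $j\le k+1$ the required inequality follows from the same chord estimate. For $j>k+1$, put $\tau=\tau_{k+1,j}$ and write
$$y-x_j=\sum_{i=k+1}^{j-1}\ell_ie_i-te_k.$$
If $t\ge2\tau$, then $\|y-x_j\|\ge\tau$. Suppose that $t<2\tau$. Since $\ell_{i+1}\le4\ell_i$, the edges in this sum whose index has the parity of $k+1$ have total length at least $\tau/5$. Thus
$$a_{k+1}^T(y-x_j)\ge\frac\tau5-\frac{3\tau}{100}\ge\frac\tau{10}.$$

*Construction of $f$.* Let $y$ be attached to $x_k$, and let $\phi$ be the affine function obtained by adding the constant $C_0\|y-x_k\|^2$ to $\phi_k$. For every $j$ we have $\|y-x_k\|\le11\|y-x_j\|$. Hence (25) gives, for all $x$,

$$\phi(x)-\phi_j(x)\le C\|y-x_j\|\big(\|y-x_j\|+\|x-y\|\big)\le\Lambda\big(\|x-y\|^2+\|x-x_j\|^2\big),$$

where $\Lambda\ge C_0^2$ depends only on $C_0$. Define
$$G(x)=\inf_j\{\phi_j(x)+\Lambda\|x-x_j\|^2\}.$$
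Then $G\ge-E-1$, the function $G-\Lambda\|\cdot\|^2$ is concave, and $G\ge\phi-\Lambda\|\cdot-y\|^2$.

Let $f$ be given by Lemma 2.2. The choice $y=x_k$ shows that $|f-\phi_k|\le\Lambda\|\cdot-x_k\|^2$. Hence $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $\Delta\le1+E$. For general $y$ we obtain
$$f(y)\ge\phi_k(y)+C_0\|y-x_k\|^2\quad\text{whenever }y\text{ is attached to }x_k. \tag{26}$$

*Verification of the rules.* In case (i), conditions (6), (d) and (e) hold by construction. A larger Armijo trial step leads to a point $y=x_{k+1}-te_k$ with $t\ge\ell_k$. By (24) and (26),
$$f(y)\ge f_{k+1}-\sigma_kt+C_0t^2\ge f_{k+1}>f_k-\mu_1\sigma_k(\ell_k+t).$$
This trial step is rejected, so (c) holds as well.

In case (ii), consider $y=x_k-te_k$. For $0\le t\le\ell_k/2$, (26) gives $f(y)\ge f_k-\sigma_kt+t^2\ge f_{k+1}$. For $t\ge\ell_k/2$, it gives $f(y)\ge\phi_{k+1}(y)=f_{k+1}$. Thus $x_{k+1}$ minimizes $f$ on the whole ray. Since $\alpha_k\le\bar\alpha$, both (a) and (b) hold. □

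**Theorem 6.1.** There are constants $L\ge1$, $c>0$ and $N_0$, depending only on $s,\bar\alpha,\mu_1,\mu_2$, with the following property. Let $n\ge4$, $3\le m\le\infty$, $N\ge N_0$ and $\varepsilon>0$. For each of the five rules there are a function on $R^n$ with $L$-Lipschitz gradient and a run of Algorithm (A) with $m_k=\min(k,m)$, $L_k=0$ and $L\Delta/\varepsilon^2\le N$, such that

$$K(\varepsilon)\ge\begin{cases}c\min\{nN,\ m^{2/3}N,\ N^3\}&\text{for (c), (d) and (e)},\\ c\min\{nN,\ mN,\ e^{cN}\}&\text{for (a) and (b)}.\end{cases}$$

*Proof.* Let $a_0,a_1,b_0,\ldots,b_{J-1}$ be orthonormal, where $2\le J\le n-2$ is specified below. For a large constant $M$, we take

$$g_k=\kappa_k(Ma_k-\delta a_{k+1})+v_k,$$

where $\{\kappa_k\}\subset(0,1]$ is nonincreasing and $v_k$ is a convex combination of at most two of the $b_i$. The terms $v_k$ keep $\gamma_k\ge1/\sqrt2$, while the first terms accumulate in the memory and determine the direction. We make two choices of these data, and show for each that

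$$\text{every }b_i\text{ occurs in at most }11m_k\kappa_k^2\text{ of the vectors }v_j,\ j\in W_k. \tag{27}$$

*Data for the inexact rules.* Let
$$\delta=1,\qquad J=\min(n-2,\lfloor m^{2/3}\rfloor),\qquad \kappa_k=\max(k^{-1/3},J^{-1/2}).$$
Let $V$ be the piecewise linear curve with $V(i)=b_{i\bmod J}$ at the integers. Put $t_k=\kappa_1+\cdots+\kappa_k$ and $v_k=V(t_k)$.

For $j\le k$ we have $\kappa_j\le(k/j)^{1/3}\kappa_k$. The mean of $(k/j)^{1/3}$ over $W_k$ is at most its mean over $\{1,\ldots,k\}$, which is at most $\frac32$. The points $t_j$, $j\in W_k$, therefore lie in an interval of length $\frac32m_k\kappa_k$, and they are at least $\kappa_k$ apart. The vector $b_i$ occurs in $V(t)$ only when $t$ is at distance less than one from $i+J\mathbb Z$. So the number of occurrences is at most
$$\Big(\frac{3m_k\kappa_k}{2J}+2\Big)\frac3{\kappa_k}.$$
Since $1/J\le\kappa_k^2$ and $m_k\kappa_k^3\ge1$, (27) follows.

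*Data for the exact rules.* Let $J$ be the largest even integer not exceeding $\min(n-2,m)$, and let
$$\delta=0,\qquad \kappa_k=\max(k^{-1/2},J^{-1/2}),\qquad v_k=b_{k\bmod J}.$$
Here $m_k\kappa_k^2\ge1$, and the number of occurrences is at most $m_k/J+1\le2m_k\kappa_k^2$. Gradients with indices of opposite parity are orthogonal. Hence $g_{k+1}^Tq_k=0$.

*The directions.* In this step, all constants depend only on $s$. If $j\in W_k$ has the parity of $k$, then $g_j^Tg_k>0$, so $g_j$ enters $q_k$. For $j<k$ we have $\gamma_j/\gamma_k\le\sqrt2\,\kappa_j/\kappa_k$, and so $w_{kj}\kappa_j\ge\kappa_k/3$. Therefore
$$\xi_k:=\sum_{j\in W_k,\ j\equiv k\ (\mathrm{mod}\ 2)}w_{kj}\kappa_j\ge c\,m_k\kappa_k.$$

An index $j$ of the opposite parity enters $q_k$ only if $\delta=1$ and $v_j^Tv_k>2M\kappa_j\kappa_k$. By (27), there are at most $22m_k\kappa_k^2$ such indices. For each of them, the component of $g_j$ in the plane of $a_0,a_1$ has norm at most $2M\kappa_j<1/\kappa_k$. Their total contribution to $q_k$ in this plane has norm at most $22m_k\kappa_k$.

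The coordinates of $q_k$ along the $b_i$ are nonnegative. Each is at most $Cm_k\kappa_k^2$ by (27), and their sum is at most $Cm_k$. Their Euclidean norm is thus at most $Cm_k\kappa_k$.

Together these estimates give $q_k=\xi_k(Ma_k+O(1))$. For large $M$, it follows that $e_k=a_k+O(1/M)$ and that every coordinate of $e_k$ along a vector $b_i$ is $O(\kappa_k/M)$. Consequently
$$\sigma_k=(M+O(1))\kappa_k,\qquad g_{k+1}^Te_k=O(\kappa_k),\qquad \|q_k\|\ge cMm_k\kappa_k.$$

*The functions.* Take $\lambda_k=\kappa_k$ for the inexact data, where $\|v_{k+1}-v_k\|\le\sqrt2\,\kappa_k$. Take $\lambda_k=1$ for the exact data, where $m_k\kappa_k\ge1$. Fix $M$ large in terms of $s,\bar\alpha,\mu_2$. Then (24) holds with $C_0=10M$. The inexact data satisfy (i) of Lemma 6.1, and the exact data satisfy (ii). For every finite $K$, that lemma gives runs with $\gamma_1,\ldots,\gamma_K>\frac12$ and

$$\Delta\le1+C\sum_{k<K}\kappa_k^2\le\begin{cases}C(K^{1/3}+K/J)&\text{for the inexact rules},\\ C(1+\log K+K/J)&\text{for the exact rules}.\end{cases}$$

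Choose $K=\lfloor c\min(N^3,JN)\rfloor$ in the first case and $K=\lfloor c\min(e^{cN},JN)\rfloor$ in the second. If $c$ is small and $N_0$ is large, then $K\ge1$ and $4L\Delta\le N$.

Finally, replace $f$ by $4\varepsilon^2f(\cdot/(2\varepsilon))$. This multiplies the iterates and gradients by $2\varepsilon$ and the gap by $4\varepsilon^2$. It leaves $L$, the weights and the step sizes unchanged. Since $J$ is within a constant factor of $\min(n,m^{2/3})$ or $\min(n,m)$, respectively, the theorem follows. □

When $L_k=0$, (SP) does not determine the weight of a gradient orthogonal to $g_k$, and $q_k$ gives it weight zero. The example for the exact rules can also be run without this freedom. For small $L_k>0$, the number $g_j^T(g_k-L_kq_k)$ is positive when $j\in W_k$ has the parity of $k$, and is zero otherwise. Hence $q_k$ is then the unique solution of (SP).

The last example shows that the means in Theorem 4.1 are needed when the memory is unbounded.

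**Theorem 6.2.** Let $m_k=k$, $L_k=0$ and $s>0$. For each of the five rules there is a function on $R^3$ satisfying (H1) and (H2) on which Algorithm (A) has a run with $\limsup_{k\to\infty}\|g_k\|\ge1$.

*Proof.* Let $a_0,a_1,b_0$ be orthonormal. Let $\chi_k=1$ for $k\in\{2,4,8,\ldots\}$ and $\chi_k=0$ otherwise. Put
$$\kappa_k=k^{-2/3},\qquad g_k=M\kappa_ka_k+\chi_kb_0,\qquad \lambda_k=\kappa_k+\sum_{i\ge1}2^{-|k-2^i|}.$$
Gradients with indices of opposite parity are orthogonal, so $g_{k+1}^Te_k=0$. For $j<k$ of the same parity, $0<g_j^Tg_k\le(\kappa_j/\kappa_k)\gamma_k^2$, and hence $w_{kj}\kappa_j\ge\kappa_k/2$. With constants depending only on $s$, we obtain
$$a_k^Tq_k\ge cMk^{1/3},\qquad a_{k+1}^Tq_k=0,\qquad 0\le b_0^Tq_k\le C\log k.$$
Moreover, $\lambda_k\le4$, $\lambda_{k+1}\le2\lambda_k$ and $\chi_k+\chi_{k+1}\le2\lambda_k$. Thus (24) holds for a large fixed $M$ and a suitable $C_0$.

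With constants now depending on $M$, we have
$$\sigma_k\le M\kappa_k+C\chi_kk^{-1/3}\log k\le Ck^{-1/4}.$$
Therefore
$$\sum_k\sigma_k\lambda_k\le C\sum_k(\kappa_k^2+\chi_k\kappa_k)+C\sum_{i\ge1}\sum_kk^{-1/4}2^{-|k-2^i|}<\infty,$$
because the inner sum in the last term is $O(2^{-i/4})$. Since $\sigma_k\le C_0\lambda_k$, also $\sum_k\sigma_k^2<\infty$. Both cases of Lemma 6.1 apply with $K=\infty$, and $\|g_{2^i}\|\ge1$ for all $i\ge1$. □

## 7. Conclusion

With bounded curvature parameters, the method of Shi and Shen needs neither a bound on its memory nor the condition $s>m-1$. Under (H1) and (H3), the gradients tend to zero for bounded memory, and their norms tend to zero in the mean for unbounded memory. Under (H1) and (H2), the iteration bounds (22) and (23) are sharp, up to the constants, for $n\ge4$, $m\ge3$ and large $N$. With full memory and unrestricted dimension, the worst case is of order $\varepsilon^{-6}$ for the inexact rules and is exponential in $\varepsilon^{-2}$ for the exact rules.

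These are worst-case statements over all admissible curvature parameters, and we make no claim about typical numerical performance. We have not determined the sharp order for the Barzilai–Borwein choice of $L_k$, or for convex objective functions.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, IMA J. Numer. Anal. 5 (1985) 121–124.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018) 3003–3032.

[3] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[4] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

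[5] C. Cartis, Ph.R. Sampaio and Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, Optimization 64 (2015) 1349–1361.

[6] R. Chan–Renous-Legoubin and C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, EURO J. Comput. Optim. 10 (2022) 100044.

[7] E.E. Cragg and A.V. Levy, Study on a supermemory gradient method for the minimization of functions, J. Optim. Theory Appl. 4 (1969) 191–205.

[8] M. Lapucci, G. Liuzzi, S. Lucidi, D. Pucci and M. Sciandrone, A globally convergent gradient method with momentum, arXiv:2403.17613 (2024).

[9] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions, J. Optim. Theory Appl. 3 (1969) 459–470.

[10] Y. Narushima and H. Yabe, Global convergence of a memory gradient method for unconstrained optimization, Comput. Optim. Appl. 35 (2006) 325–346.

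[11] Y. Nesterov and M.I. Florea, Gradient methods with memory, Optim. Methods Softw. 37 (2022) 936–953.

[12] Z.J. Shi and J. Shen, A gradient-related algorithm with inexact line searches, J. Comput. Appl. Math. 170 (2004) 349–370.

[13] Z.J. Shi and J. Shen, On memory gradient method with trust region for unconstrained optimization, Numer. Algorithms 41 (2006) 173–196.

[14] L.R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974) 397–399.

[15] J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973) 135–152.

[16] P. Wolfe, Convergence conditions for ascent methods, SIAM Rev. 11 (1969) 226–235.

[17] G. Zoutendijk, Nonlinear programming, computational methods, in: *Integer and Nonlinear Programming*, ed. J. Abadie (North-Holland, Amsterdam, 1970) pp. 37–86.
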